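# Beyond Copeland: Near-Optimal Distortion Under Public-Spirited Voting

Claude

*Autonomous unpublished manuscript*

Flanigan, Procaccia, and Wang showed that if every voter gives weight at least $\gamma\in(0,1)$ to the average utility of the electorate, then COPELAND has distortion at most $(2-\gamma)^2/\gamma^2$, whatever the number $m$ of alternatives. We give a deterministic, polynomial-time rule with distortion at most $(2-\gamma)/\gamma^2$. The rule does not need to know $\gamma$. Among deterministic guarantees that hold for all $m$, this one is within 6% of optimal for every $\gamma$, and it is asymptotically optimal as $\gamma\to0$. For a given $m$ and a known $\gamma$, we determine the optimal deterministic distortion within a factor of $1+\gamma$. When $m\gamma^2\le 1/5$ we determine it exactly: it equals $\big(1-(1-\gamma)(1-\gamma/m)^{1-m}\big)^{-1}$. Finally, the best randomized guarantee that holds for all $m$ is exactly $(2-\gamma)/\gamma$.

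# 1 INTRODUCTION

Suppose a town must choose one project from a long list. When ranking the projects, each resident puts weight $9/10$ on her own utility and weight $\gamma=1/10$ on the average utility in the town. The town sees only the rankings. The *distortion* of its voting rule is the worst-case ratio between the social welfare of the best project and that of the winner.

Without the small weight on the common good, every deterministic rule has unbounded distortion. With it, the main theorem of Flanigan et al. [2023] shows that COPELAND has distortion at most 361, and they prove that this is tight for COPELAND. In the other direction, Bedaywi et al. [2025] show that no deterministic rule guarantees less than 181. The ratio between these two bounds tends to 2 as $\gamma\to0$.

COPELAND's guarantee comes from a chain of two majority victories that leads from the winner to the best alternative. Each link of this chain draws on only half of the electorate. This suggests our question:

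> *Can a deterministic rule get more welfare out of public spirit than COPELAND does, and how much more?*

We show that almost the whole gap can be closed from above. Our rule replaces the middle of the chain by a lottery over alternatives, which lets every voter contribute to the first link. In the town above it has distortion at most 190, while no deterministic rule guarantees less than 187.

## 1.1 Results and Contributions

Throughout, $\gamma\in(0,1)$ is a lower bound on the voters' levels of public spirit, which may differ from voter to voter.

**Section 3: Distortion bounds.** Our rule, LOTTERYVETO, computes a maximal lottery and lets the voters veto its probability mass until one alternative remains. Its distortion is at most $(2-\gamma)/\gamma^2$ (Theorem 3.4). This improves the bound in Theorem 3.3 of Flanigan et al. [2023] by a factor of $2-\gamma$, under the same assumptions. It is within a factor of $\min\{1.06,\,1+\gamma/6\}$ of the best deterministic guarantee that holds for all $m$. A variant that knows $\gamma$ is within a factor of $1+\gamma$ of optimal for each $m$ separately (Corollary 3.8). We also show that maximal lotteries attain exactly the best randomized guarantee that holds for all $m$.

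**Section 4: The exact optimum when $m\gamma^2\le1/5$.** In this range we give a deterministic rule, which knows $\gamma$, whose distortion is exactly optimal (Theorem 4.1). For small $\gamma$, the range covers the transition around $m\approx1/\gamma$, where the optimal distortion passes from about $m/\gamma$ to about $2/\gamma^2$. We do not determine the exact optimum outside this range.

## 1.2 Related Work

**Distortion under public spirit.** The model and the bound for COPELAND are due to Flanigan et al. [2023]. The closest later work is by Bedaywi et al. [2025]. Alongside their results on participatory budgeting, they find the optimal single-winner distortion up to constant factors. It is $\Theta(\gamma^{-1}\min\{m,\gamma^{-1}\})$ for deterministic rules and $\Theta(\min\{m,\gamma^{-1}\})$ for randomized rules, where they use maximal lotteries. Their deterministic lower bound tends to $1+2(1-\gamma)/\gamma^2$ as $m\to\infty$. Our Proposition 3.6 is a slightly sharper form of that bound, and we claim no novelty for its cyclic construction. Our main contribution is the upper bounds.

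**Vetoes and lotteries in metric distortion.** The veto process with arbitrary initial weights is due to Kizilkaya and Kempe [2022, 2023]. It constructs the fractional matching whose existence was shown by Gkatzelis et al. [2020]. Maximal lotteries go back to Kreweras [1965] and Fishburn [1984], and our level-set analysis of them adapts that of Charikar et al. [2024]. Frank [2026] and Ye [2026] randomize between a maximal lottery and a veto-based lottery, whereas we use the maximal lottery as the input to the veto process. Arguing along a cycle of unsuitable winners, as in Section 4, also has precedent in the metric model [Munagala and Wang, 2019].

# 2 MODEL

## 2.1 Public-Spirited Voting Behavior

There are $n$ voters and $m\ge2$ alternatives. Voter $i$ has a utility $u_i(a)\ge0$ for each alternative $a$, and not all utilities are zero. The social welfare of $a$ is $\mathrm{sw}(a)=\sum_i u_i(a)$, and $a^*$ denotes an alternative that maximizes it. Voter $i$ has a level of public spirit $\gamma_i\in[0,1]$, and her *PS-value* for $a$ is
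$$v_i(a)=(1-\gamma_i)u_i(a)+\gamma_i\,\mathrm{sw}(a)/n.$$
She reports a strict ranking $\succ_i$ such that $a\succ_i b$ implies $v_i(a)\ge v_i(b)$. We write $b\preceq_i a$ if $a\succ_i b$ or $a=b$. The symbols $\mathbb E_i$ and $\Pr_i$ refer to a uniformly random voter.

## 2.2 Voting Rules

A deterministic rule maps each profile of rankings to an alternative. A randomized rule maps it to a *lottery*, that is, a distribution over alternatives. For a lottery $p$, let $\mathrm{sw}(p)=\sum_a p(a)\,\mathrm{sw}(a)$.

**Maximal lotteries.** Let $s(a,b)=\Pr_i[a\succ_i b]$ for $a\ne b$, and let $s(a,a)=1/2$. A lottery $p$ is *maximal* if
$$\sum_b p(b)\,s(b,c)\ge\tfrac12\qquad\text{for every alternative }c.\tag{1}$$
Since $s(b,c)+s(c,b)=1$, such a lottery exists by the minimax theorem, and one can be found by linear programming.

**The veto process.** Given a lottery $p$, start each alternative $a$ with score $p(a)$. The voters act one at a time, in a fixed order. Each removes a total score of $1/n$, always taking it from her lowest-ranked alternative whose score is still positive. The alternative whose score reaches zero last is denoted $\mathrm{veto}(p)$.

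**LOTTERYVETO.** This rule computes a maximal lottery $p$, breaking ties in any fixed way, and elects $\mathrm{veto}(p)$. It is deterministic, runs in polynomial time, and does not refer to public spirit. It is also Condorcet consistent, because (1) forces $p$ to put all its mass on a Condorcet winner when there is one.

## 2.3 Distortion of Voting Rules

Fix $\gamma\in(0,1)$. From now on, all instances satisfy $\gamma_i\ge\gamma$ for every $i$. The distortion $\mathrm{dist}_m(f,\gamma)$ of a rule $f$ is the supremum of $\mathrm{sw}(a^*)/\mathrm{sw}(f(\succ))$ over all such instances with $m$ alternatives and any number of voters. Define
$$\mathrm{OPT}_m(\gamma)=\inf_{f\text{ deterministic}}\mathrm{dist}_m(f,\gamma),\qquad \mathrm{OPT}(\gamma)=\sup_m \mathrm{OPT}_m(\gamma).$$
Our lower bounds use only instances in which every $\gamma_i$ equals $\gamma$.

# 3 DISTORTION BOUNDS

Our bounds involve the quantities
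$$D_m=\Big(1-\frac\gamma m\Big)^{-(m-1)},\qquad L_m=\frac1{1-(1-\gamma)D_m},\qquad L_\infty=\lim_{m\to\infty}L_m=\frac1{1-(1-\gamma)e^\gamma}.$$
Bernoulli's inequality gives $1/D_m\ge1-\gamma(1-1/m)>1-\gamma$, so $L_m$ is positive and finite.

| | Bound | $\gamma=0.1$ | $\gamma=0.25$ | $\gamma=0.5$ |
|---|---|---|---|---|
| COPELAND [Flanigan et al., 2023] | $(2-\gamma)^2/\gamma^2$ | 361 | 49 | 9 |
| LOTTERYVETO (Thm. 3.4) | $(2-\gamma)/\gamma^2$ | 190 | 28 | 6 |
| Deterministic lower bound (Prop. 3.6) | $L_\infty$ | 187.0 | 27.04 | 5.69 |
| Randomized optimum (Lem. 3.3, Prop. 3.7) | $(2-\gamma)/\gamma$ | 19 | 7 | 3 |

Table 1. Distortion in the worst case over the number of alternatives.

## 3.1 Key Lemma

Lemma 3.1 of Flanigan et al. [2023] compares an alternative with one fixed rival. We extend their argument so that each voter can use a different rival.

**LEMMA 3.1.** *For every alternative $a$,*
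$$\mathrm{sw}(a)\ge\gamma\;\mathbb E_i\Big[\max_{b\preceq_i a}\mathrm{sw}(b)\Big].$$

PROOF. Let $M_i=\max_{b\preceq_i a}\mathrm{sw}(b)$, attained at $b_i$. Note that $M_i\ge\mathrm{sw}(a)$. From $v_i(a)\ge v_i(b_i)\ge\gamma_iM_i/n$ we obtain
$$(1-\gamma)u_i(a)\ge(1-\gamma_i)u_i(a)\ge\gamma_i\,\frac{M_i-\mathrm{sw}(a)}n\ge\gamma\,\frac{M_i-\mathrm{sw}(a)}n.$$
Summing over $i$ gives $(1-\gamma)\,\mathrm{sw}(a)\ge\gamma\big(\mathbb E_i[M_i]-\mathrm{sw}(a)\big)$, which is the claim. □

## 3.2 Upper bounds

We apply the key lemma twice. The first application shows that any lottery can be turned into a single winner at the cost of a factor $1/\gamma$.

**LEMMA 3.2.** *For every lottery $p$, we have $\mathrm{sw}(\mathrm{veto}(p))\ge\gamma\,\mathrm{sw}(p)$.*

PROOF. Let $a'=\mathrm{veto}(p)$, and let $x_i(b)$ be the score that voter $i$ removes from $b$. Then $\sum_bx_i(b)=1/n$ and $\sum_ix_i(b)=p(b)$. The score of $a'$ is positive until the process ends, so $x_i(b)>0$ implies $b\preceq_i a'$. By Lemma 3.1,
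$$\mathrm{sw}(a')\ge\gamma\sum_i\frac1n\max_{b\preceq_i a'}\mathrm{sw}(b)\ge\gamma\sum_i\sum_bx_i(b)\,\mathrm{sw}(b)=\gamma\,\mathrm{sw}(p).\qquad\square$$

The second application is to the alternatives in a maximal lottery. Comparing them only with $a^*$ would give a welfare fraction of $\gamma/2$. Comparing them with one another as well gives the sharp constant.

**LEMMA 3.3.** *Every maximal lottery $p$ satisfies $\mathrm{sw}(p)\ge\frac{\gamma}{2-\gamma}\,\mathrm{sw}(a^*)$.*

PROOF. We first show that every nonempty set $S$ of alternatives contains some $c$ with
$$\sum_{b\notin S}p(b)\,s(b,c)\ge\frac{1-p(S)}2.\tag{2}$$
If $p(S)=0$, this is (1) for any $c\in S$. Otherwise, average (1) over $c\in S$ with weights $p(c)/p(S)$. The terms with $b\in S$ contribute exactly $p(S)/2$, because $s(b,c)+s(c,b)=1$. So (2) holds on average, and hence for some $c\in S$.

Now draw $b\sim p$ and, independently, a uniformly random voter $i$. Distinguishing $b\in S$ from $b\notin S$ and using (2),
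$$\Pr[\,c\preceq_i b\text{ for some }c\in S\,]\ge p(S)+\frac{1-p(S)}2=\frac{1+p(S)}2.$$
For $0\le t<\mathrm{sw}(a^*)$, the set $S_t=\{c:\mathrm{sw}(c)>t\}$ is nonempty. Averaging Lemma 3.1 over $b\sim p$ therefore gives
$$\mathrm{sw}(p)\ge\gamma\int_0^{\mathrm{sw}(a^*)}\Pr\Big[\max_{c\preceq_i b}\mathrm{sw}(c)>t\Big]dt\ge\gamma\int_0^{\mathrm{sw}(a^*)}\frac{1+p(S_t)}2\,dt=\frac\gamma2\big(\mathrm{sw}(a^*)+\mathrm{sw}(p)\big).$$
Rearranging proves the lemma. □

**THEOREM 3.4.** *For all $m\ge2$ and $\gamma\in(0,1)$,*
$$\mathrm{dist}_m(\text{LOTTERYVETO},\gamma)\le\frac{2-\gamma}{\gamma^2}.$$

PROOF. Let $p$ be the maximal lottery used by the rule. By Lemmas 3.2 and 3.3, $\mathrm{sw}(\mathrm{veto}(p))\ge\gamma\,\mathrm{sw}(p)\ge\frac{\gamma^2}{2-\gamma}\,\mathrm{sw}(a^*)$. □

When there are few alternatives, a lottery also benefits from the chance of drawing $a^*$ itself. A rule that knows $\gamma$ can take this into account.

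**PROPOSITION 3.5.** *For all $m\ge2$ and $\gamma\in(0,1)$, we have $\mathrm{OPT}_m(\gamma)\le1/B_m$, where*
$$B_m=\frac\gamma m+\frac{m-1}{2m}\,\gamma^2.$$

PROOF. Let $A(b,b)=1$, and let $A(b,c)=\gamma\,s(b,c)$ for $b\ne c$. By Lemma 3.1, $\mathrm{sw}(b)\ge A(b,a^*)\,\mathrm{sw}(a^*)$ for all $b$. Every lottery $q$ satisfies
$$\sum_{b,c}q(b)A(b,c)q(c)=\frac\gamma2+\Big(1-\frac\gamma2\Big)\sum_bq(b)^2\ge\frac\gamma2+\frac{1-\gamma/2}m=\frac{B_m}\gamma.$$
So in the zero-sum game $A$, the row player earns at least $B_m/\gamma$ by copying the column player's mixed strategy. By the minimax theorem, some lottery $p$ satisfies $\sum_bp(b)A(b,c)\ge B_m/\gamma$ for all $c$. This lottery depends only on the profile and $\gamma$, and $\mathrm{sw}(p)\ge(B_m/\gamma)\,\mathrm{sw}(a^*)$. Elect $\mathrm{veto}(p)$ and apply Lemma 3.2. □

## 3.3 Lower bounds

The deterministic lower bound uses the cyclic profile. Replacing $1/D_m$ by its second-order expansion in $\gamma$ recovers the bound of Bedaywi et al. [2025]. Section 4 needs the exact form, so we include a proof.

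**PROPOSITION 3.6.** *For all $m\ge2$ and $\gamma\in(0,1)$, we have $\mathrm{OPT}_m(\gamma)\ge L_m$.*

PROOF. Take alternatives $c_0,\dots,c_{m-1}$ and voters $0,\dots,m-1$. Voter $r$ ranks $c_{r-1}\succ c_{r-2}\succ\dots\succ c_r$, with indices modulo $m$. Given a deterministic rule, rotate the labels so that its winner on this profile is $c_{m-1}$.

Let $h_t=(1-\gamma/m)^{-t}$. Since $h_t-h_{t-1}=\frac\gamma m h_t$, we have $h_t=1+\frac\gamma m\sum_{r=1}^th_r$. Put $e_{r,t}=h_r$ if $1\le r\le t$, and $e_{r,t}=0$ otherwise. Define nonnegative utilities by
$$u_r(c_0)=m\cdot\mathbf 1[r=1],\qquad u_r(c_t)=\gamma(h_t-e_{r,t})\quad\text{for }t\ge1.$$
The average utility of $c_0$ is 1. For $t\ge1$, that of $c_t$ is $\gamma h_t-(h_t-1)=1-(1-\gamma)h_t$. Hence
$$v_r(c_0)=\gamma+(1-\gamma)m\cdot\mathbf 1[r=1],\qquad v_r(c_t)=\gamma-\gamma(1-\gamma)e_{r,t}\quad\text{for }t\ge1.$$

Voter 0 has PS-value $\gamma$ for every alternative. Each voter $r\ge1$ has a common value of at least $\gamma$ on her upper block $c_{r-1},\dots,c_0$, and a common value below $\gamma$ on her lower block $c_{m-1},\dots,c_r$. The rankings are therefore consistent with these utilities, and $\mathrm{sw}(c_0)/\mathrm{sw}(c_{m-1})=L_m$. □

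Next we show that no randomized rule improves on the constant in Lemma 3.3.

**PROPOSITION 3.7.** *For every randomized rule $f$ and every $\gamma\in(0,1)$, we have $\sup_m\mathrm{dist}_m(f,\gamma)\ge(2-\gamma)/\gamma$.*

PROOF. Take one voter for each of the $m!$ rankings, and let $c$ be an alternative that $f$ selects with probability at most $1/m$. Put $\mu=\gamma/(2-\gamma)$. Give a voter utility $m$ for $c$ if she ranks it first, and utility $2\mu$ for every alternative she ranks above $c$. All other utilities are zero.

The average utility is 1 for $c$ and $\mu$ for every other alternative. A voter's PS-value is $(2-\gamma)\mu=\gamma$ for the alternatives above $c$, and $\gamma\mu<\gamma$ for those below $c$. Her PS-value for $c$ is $\gamma$, unless she ranks it first, in which case it is larger. So the rankings are consistent with the utilities. The distortion is at least $1/(\mu+1/m)$, which tends to $1/\mu$. □

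An elementary calculation, given in Appendix A, shows how close the deterministic bounds are.

**COROLLARY 3.8.** *For all $m\ge2$ and $\gamma\in(0,1)$,*
$$L_\infty\le\mathrm{OPT}(\gamma)\le\frac{2-\gamma}{\gamma^2}\le\min\Big\{1.06,\;1+\frac\gamma6\Big\}\,L_\infty\qquad\text{and}\qquad L_m\le\mathrm{OPT}_m(\gamma)\le(1+\gamma)L_m.$$
*In particular, $\mathrm{OPT}(\gamma)=(2+O(\gamma))/\gamma^2$ as $\gamma\to0$.*

# 4 THE EXACT OPTIMUM WHEN $m\gamma^2\le1/5$

We now show that when $m\gamma^2\le1/5$, no profile is harder than the cyclic one. Fix a profile and an alternative $o$. Call a nonnegative function $d$ on the alternatives *$o$-feasible* if $d(o)=0$ and
$$d(c)\le1+\gamma\;\mathbb E_i\Big[\min_{b\preceq_i c}d(b)\Big]\qquad\text{for every }c.\tag{3}$$
Let $\Delta(a)$ be the maximum of $d(a)$ over all $o$ and all $o$-feasible $d$. For each $o$ this maximization can be written as a linear program, and it is bounded because (3) implies $d\le1/(1-\gamma)$. The rule $\text{MINREGRET}_\gamma$ elects an alternative that minimizes $\Delta$.

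**THEOREM 4.1.** *If $m\ge2$, $\gamma>0$ and $m\gamma^2\le1/5$, then*
$$\mathrm{OPT}_m(\gamma)=\mathrm{dist}_m(\text{MINREGRET}_\gamma,\gamma)=\frac1{1-(1-\gamma)(1-\gamma/m)^{1-m}}.$$

The idea is as follows. If every alternative were a worse choice than the theorem allows, the alternatives witnessing this would form a cycle. Voters whose rankings depart from the order of this cycle can make some choices worse. But such voters also oppose additional steps of the cycle, and a counting argument shows that this second effect is the larger one.

## 4.1 Reduction to a cycle

Write $D=D_m$. By Lemma 3.1, the normalized regret
$$d(c)=\frac{1-\mathrm{sw}(c)/\mathrm{sw}(a^*)}{1-\gamma}$$
is $a^*$-feasible. So $\Delta(a)\le D$ implies $\mathrm{sw}(a^*)/\mathrm{sw}(a)\le L_m$. Given Proposition 3.6, it suffices to show that every profile has an alternative $a$ with $\Delta(a)\le D$.

If $m=2$, take an alternative $a$ that at least half of the voters rank first. When $o\ne a$, (3) gives $d(a)\le1+\gamma d(a)/2$, that is, $d(a)\le D$. From here on, let $m\ge3$.

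Suppose for contradiction that $\Delta(a)>D$ for all $a$. Let each $a$ point to an alternative $o$ that attains $\Delta(a)$; necessarily $o\ne a$. Following these pointers yields a cycle of distinct alternatives $(a_j)_{j\in\mathbb Z_k}$, with $2\le k\le m$, and $a_j$-feasible functions $d_j$ such that
$$d_j(a_{j-1})>D\qquad\text{for all }j.\tag{4}$$

Voter $i$ has a *descent at $j$* if $a_{j-1}\succ_i a_j$. Let $\varepsilon_j$ be the fraction of voters with a descent at $j$. Every voter has a descent at her lowest-ranked alternative on the cycle. Call her other descents *extra*, and call her *cyclic* if she has none. Let $\zeta$ be the average number of extra descents per voter. Then at most a $\zeta$ fraction of the voters are not cyclic, and
$$\sum_j\varepsilon_j=1+\zeta.\tag{5}$$

## 4.2 Bounding a single step

When an index $j$ is fixed, we write $c_t=a_{j+t}$ for $0\le t\le k-1$. Thus $c_0=a_j$ and $c_{k-1}=a_{j-1}$. For each voter $i$, let
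$$T_i=\min\{t\ge0:\ c_t\preceq_i c_{k-1}\}.$$
Then $T_i=0$ exactly when $i$ has a descent at $j$. If $T_i=t\ge1$, then $c_{t-1}\succ_i c_{k-1}\succeq_i c_t$, so $i$ has a descent at $j+t$.

Call voter $i$ *exceptional at $j$* if there is some $t\ge1$ with $c_0\succ_i c_t$ and $T_i\notin\{1,\dots,t\}$. Let $\phi_j$ be the fraction of such voters.

**LEMMA 4.2.** *We have $\sum_j\phi_j\le2\zeta$, and $\phi_j\le\zeta$ for every $j$.*

PROOF. Fix a voter $i$. We charge each index $j$ at which she is exceptional to one of her extra descents.

*Case 1: $T_i=0$.* Then $c_{k-1}\succ_i c_0\succ_i c_t$ for some $t$, so she has an extra descent at $j$. Charge $j$ to it.

*Case 2: $T_i\ge1$.* Let $t$ be the least index with $c_0\succ_i c_t$. Since she is exceptional, $t<T_i$. Hence she ranks all of $c_0,\dots,c_{t-1}$ above $c_t$, and she ranks $c_t$ above $c_{k-1}$. So she has an extra descent at $j+t$, and we charge $j$ to it. This descent determines $j$: walking backward along the cycle from $a_{j+t}$, the first alternative that she ranks below $a_{j+t}$ is $a_{j-1}$.

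Each extra descent is charged at most once in each case. Averaging over voters gives the first claim. The charging also shows that a cyclic voter is never exceptional, which gives the second. □

Now define
$$g(x)=\frac{-\ln(1-\gamma x)}{\gamma x}=\sum_{\ell\ge0}\frac{(\gamma x)^\ell}{\ell+1},\qquad \alpha=D-1,\qquad\theta=\gamma\Big(1-\frac1m\Big),\qquad\varepsilon^*=\max_j\varepsilon_j.$$
The function $g$ is increasing and at least 1 on $[0,1]$. We have $\ln D=\gamma(1-1/m)\,g(1/m)$, and Bernoulli's inequality gives $1-1/D\le\theta$.

**LEMMA 4.3.** *Under (4), every $j$ satisfies*
$$\Big(1-\frac1m\Big)g\Big(\frac1m\Big)-(1-\varepsilon_j)\,g(\varepsilon^*)<\alpha(\theta\zeta+\phi_j).$$

PROOF. Let $q_t=\Pr_i[T_i=t]$. Then $q_0=\varepsilon_j$, and $q_t\le\varepsilon_{j+t}\le\varepsilon^*$ for $t\ge1$. Define
$$h_t=\prod_{r=1}^t(1-\gamma q_r)^{-1}=1+\gamma\sum_{r=1}^tq_rh_r,\qquad H=h_{k-1},\qquad\lambda=\max_{1\le t\le k-1}\frac{d_j(c_t)}{h_t}.$$
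The two expressions for $h_t$ agree because $h_t-h_{t-1}=\gamma q_th_t$. By (4), $\lambda>0$.

We first bound $\lambda$. Fix $t\ge1$ attaining it, and let $w_i=\min_{b\preceq_i c_t}d_j(b)$. There are three cases.

- Suppose $1\le T_i\le t$ and $i$ is cyclic. Her only descent is at $j+T_i$, so $c_{T_i}$ is her lowest alternative on the cycle. Hence $w_i\le\lambda h_{T_i}$.
- Suppose $1\le T_i\le t$ and $i$ is not cyclic. Then $w_i\le\lambda h_t\le\lambda h_{T_i}+\lambda(H-1)$.
- Suppose $T_i\notin\{1,\dots,t\}$. If $i$ is not exceptional at $j$, then $c_t\succ_i c_0$ and $w_i=0$. If she is exceptional, then $w_i\le\lambda H$.

Put $\beta=\gamma\big(\zeta(H-1)+\phi_jH\big)$. Averaging the three cases and applying (3) at $c_t$ gives
$$\lambda h_t\le1+\lambda(h_t-1)+\lambda\beta,\qquad\text{that is,}\qquad\lambda(1-\beta)\le1.$$

Next apply (3) at $c_{k-1}$. Every voter has $c_{T_i}\preceq_i c_{k-1}$, and $d_j(c_0)=0$. With (4), this gives
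$$D<d_j(c_{k-1})\le1+\gamma\sum_{r=1}^{k-1}q_r\,\lambda h_r=1+\lambda(H-1).$$
Therefore $H-1>(D-1)/\lambda\ge(D-1)(1-\beta)$, which rearranges to $D-H<\alpha\beta$. We deduce that
$$\ln D-\ln H<\gamma\alpha(\theta\zeta+\phi_j).\tag{6}$$
Indeed, if $H>D$, the left side is negative. If $H\le D$, then $1-1/H\le\theta$, and
$$\ln\frac DH\le\frac{D-H}H<\gamma\alpha\big(\zeta(1-1/H)+\phi_j\big)\le\gamma\alpha(\theta\zeta+\phi_j).$$

Finally, $\ln H=\gamma\sum_{r\ge1}q_r\,g(q_r)\le\gamma(1-\varepsilon_j)\,g(\varepsilon^*)$. Substituting this and the formula for $\ln D$ into (6) proves the lemma. □

## 4.3 Summing over the cycle

The hypothesis on $m\gamma^2$ enters only through the following estimate, which is proved in Appendix B.

**LEMMA 4.4.** *Let $m\ge3$, $m\gamma^2\le1/5$ and $\kappa=0.86\,\gamma$. Then $g'\le\kappa$ on $[0,1]$, and*
$$\frac{m\kappa\alpha(1+\theta)}{1-\kappa}+m\alpha\theta+2\alpha\le1.$$

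PROOF OF THEOREM 4.1. It remains to derive a contradiction from (4). Let $y_j=\varepsilon_j-1/m$ and $y^*=\varepsilon^*-1/m$. By (5) and $k\le m$, we have $\sum_jy_j\ge\zeta$. In particular, $y^*\ge0$.

The left side in Lemma 4.3 equals
$$y_j\,g(1/m)-(1-\varepsilon_j)\big(g(\varepsilon^*)-g(1/m)\big),$$
which is at least $y_j\,g(1/m)-\kappa y^*$. It follows that
$$y_j<\kappa y^*+\alpha(\theta\zeta+\phi_j)\qquad\text{for every }j.\tag{7}$$
For $y_j\ge0$ this uses $g\ge1$. For $y_j<0$ it holds because the right side is nonnegative.

Apply (7) at an index with $y_j=y^*$. Since $\phi_j\le\zeta$, we get $y^*\le\alpha(1+\theta)\zeta/(1-\kappa)$. Now sum (7) over all $k\le m$ indices. By Lemmas 4.2 and 4.4,
$$\zeta\le\sum_jy_j<m\kappa y^*+m\alpha\theta\zeta+2\alpha\zeta\le\Big(\frac{m\kappa\alpha(1+\theta)}{1-\kappa}+m\alpha\theta+2\alpha\Big)\zeta\le\zeta.$$
This is a contradiction. □

# 5 DISCUSSION

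When public spirit is weak, LOTTERYVETO guarantees almost twice the welfare that COPELAND does. It uses the same ballots and needs no estimate of how public-spirited the voters are. Lemma 3.2 also limits the value of randomization in this model: on every profile, a deterministic choice secures at least a $\gamma$ fraction of the welfare of any given lottery.

## 5.1 Future work

**The remaining gap.** For $m\ge3$ and $m\gamma^2>1/5$, we have not determined $\mathrm{OPT}_m(\gamma)$ exactly. The obstacle in our proof is the term $m\alpha\theta\approx m\gamma^2$, which arises because each non-cyclic voter is charged at every step of the cycle.

**Rules that do not know $\gamma$.** The rules in Proposition 3.5 and Theorem 4.1 use the value of $\gamma$. We do not know whether one rule attains their guarantees for all admissible $\gamma$ at once.

# A PROOF OF COROLLARY 3.8

Proposition 3.6 gives both lower bounds, the first by letting $m\to\infty$. Theorem 3.4 gives $\mathrm{OPT}(\gamma)\le(2-\gamma)/\gamma^2$. From the series $1-(1-\gamma)e^\gamma=\sum_{j\ge0}\frac{j+1}{(j+2)!}\gamma^{j+2}$ we obtain
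$$\frac{2-\gamma}{\gamma^2L_\infty}=\sum_{j\ge0}\frac{2-j^2}{(j+2)!}\,\gamma^j\le1+P(\gamma),\qquad\text{where }P(\gamma)=\frac\gamma6-\frac{\gamma^2}{12}-\frac{7\gamma^3}{120}.$$
Clearly $P(\gamma)\le\gamma/6$. Moreover, $P$ is concave on $[0,1]$, with $P(0.6)=0.0574$ and $0<P'(0.6)<0.004$. Hence $P\le0.0574+0.4\cdot0.004<0.06$ on $[0,1]$.

For fixed $m$, the binomial series gives $D_m\ge1+\frac{m-1}m\gamma+\frac{m-1}{2m}\gamma^2$. Therefore
$$\frac1{L_m}=1-(1-\gamma)D_m\le B_m+\frac{m-1}{2m}\gamma^3\le(1+\gamma)B_m.$$
By Proposition 3.5, $\mathrm{OPT}_m(\gamma)\le1/B_m\le(1+\gamma)L_m$. □

# B PROOF OF LEMMA 4.4

We have $\gamma\le1/\sqrt{15}<0.26$, so $\kappa<0.224$. For $x\in[0,1]$,
$$g'(x)=\gamma\sum_{\ell\ge1}\frac\ell{\ell+1}(\gamma x)^{\ell-1}\le\gamma\Big(\frac12+\frac\gamma{1-\gamma}\Big)\le0.86\,\gamma.$$

The function $(1-1/m)/\sqrt{5m}$ is decreasing for $m\ge3$, so $\theta\le\frac2{3\sqrt{15}}<0.173$. From $1-1/D\le\theta$ we get $\alpha\le\theta/(1-\theta)\le1.21\,\theta$. Thus $\alpha\le0.21$ and $\alpha\le1.21\,\gamma$. Using $\theta\le\gamma$ and $m\gamma^2\le1/5$, the three terms satisfy
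$$\frac{m\kappa\alpha(1+\theta)}{1-\kappa}\le\frac{0.86\cdot1.21\cdot1.173}{5\cdot0.776}<0.32,\qquad m\alpha\theta\le\frac{1.21}5<0.25,\qquad2\alpha\le0.42.$$
Their sum is less than 1. □
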